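# Phantom lags in the spline identification of non-linear additive autoregressions

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask which lags the spline Bayes information criterion selects when the splines oversmooth. We consider strongly mixing additive autoregressions whose independent innovations have a smooth positive density, fitted on a compact interval with of order $n^\gamma$ equally spaced knots, $1/5\leqslant\gamma<1/2$. The criterion is consistent if the smoothness exponents of every *two* components add up to at least $(1-\gamma)/(2\gamma)$. In particular, a single lag needs no smoothness. The bound is sharp for every set of two or more lags, given enough candidate lags. Below it, correlated approximation errors act like a moving average term. For Gaussian models with Weierstrass-type components, dyadic knots and a stated range of exponents, we find the exact limit of the selected set: true lags 6 and 10 can give the limit $\{4,6,10,14\}$. For two-lag threshold models with lags $a<b<2a$, analytic innovation density and enough candidate lags, the criterion is consistent if and only if the two thresholds differ or $\gamma\geqslant1/3$.

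*Keywords*: Additive model; Bayes information criterion; Lag selection; Oversmoothing; Splines; Threshold autoregression

## 1. Introduction

Additive autoregressions (Chen and Tsay, 1993) allow non-linear dynamics while requiring only univariate smoothing. Huang and Yang (2004) proposed choosing their lags by fitting polynomial splines and minimizing the Bayes information criterion (BIC). They proved consistency under the assumption that there is no oversmoothing: the squared uniform approximation error must be at most of the order of the variance. With their default of order $n^{1/5}$ knots, this is met by twice-differentiable components. For a component with a jump it fails however many knots are used.

Later work has extended spline selection to additive coefficient models (Xue and Yang, 2006), to shrinkage penalties (Xue, 2009; Huang *et al.*, 2010) and to many covariates (Lian, 2011). As far as we know, these results on exact selection all control the approximation error of each component separately. Lian (2011), for example, required its square to be dominated by the penalty. Wahl (2014a) worked with Sobolev smoothness above $1/2$ and showed that the relevant variables are retained, with exact recovery when their number is known. None of these results says what is selected once the approximation error becomes large.

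In an autoregression this question has a structured answer, because the components also generate the design. Suppose that $a<b$ are true lags, and let $R_a$ and $R_b$ be the parts of the two components that the splines miss. The fit to $Y_t$ misses $R_b(Y_{t-b})$. But $R_a(Y_{t-b})$ has already been added to $Y_{t-(b-a)}$. If $R_a$ and $R_b$ are correlated, lag $b-a$ therefore helps to predict $Y_t$. So do the lags that are needed to remove the predictable part of $Y_{t-(b-a)}$. We call these *phantom lags*.

We show that the effect is of the size of the product $R_aR_b$. This replaces the condition on each component by a condition on pairs, and it halves the smoothness required when the components are equally smooth. We then compute the leading term of the effect. It shows that the new condition is sharp, and in a class of Gaussian models it identifies the phantom lags exactly.

Two ingredients have precedents. That the bias of a series estimator can be a product of two approximation errors is known from Donald and Newey (1994). The closest result for additive models is that of Wahl (2014b), who bounded the risk for one component by using separate regularity conditions on the design density. In our setting the regularity of the design is inherited from the components at smaller lags, and we need lower as well as upper bounds. The appearance of a moving average term resembles the classical fact that an autoregression observed with noise is an autoregressive moving average process (Granger and Morris, 1976). Here the noise is a deterministic approximation error.

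Section 2 gives the model and the selection rule. Section 3 proves consistency under oversmoothing, and Section 4 describes what happens when consistency fails. Threshold models are treated in Section 5, and Section 6 discusses the scope of the results. All proofs are in Appendix A.

## 2. The model and the selection rule

Let $\{Y_t\}$ be a strictly stationary solution of
$$Y_t=\mu_0+\sum_{i\in s_0}f_i(Y_{t-i})+\varepsilon_t,\qquad s_0\subset F=\{1,\ldots,d\},$$
where $d$ is fixed. Write $p=\max s_0$, $X_t=(Y_{t-1},\ldots,Y_{t-d})$ and $\mu(x)=\mu_0+\sum_{i\in s_0}f_i(x_i)$. As in the theory of Huang and Yang (2004), fitting is restricted to a compact set. We take it to be $\mathcal C=I^d$ for an interval $I$, and rescale so that $I=[0,1]$.

Let $\mathbb G$ be the space of splines of degree $q\geqslant1$ on $I$ with $J=J_n$ knot intervals of equal length. For $s\subset F$, let $\mathbb G_s$ consist of the functions $g_0+\sum_{j\in s}g_j(x_j)$ with $g_0$ constant and $g_j\in\mathbb G$. Its dimension is $N_s=1+\#(s)(J+q-1)$. Define
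$$\mathrm{MSE}_s=\min_{g\in\mathbb G_s}\frac1n\sum_{t=1}^n\{Y_t-g(X_t)\}^2\,\mathbf 1(X_t\in\mathcal C),\qquad \mathrm{BIC}_s=\log(\mathrm{MSE}_s)+\frac{N_s}{n}\log n .$$
Let $\hat\mu_s$ attain the first minimum, and let $\hat s$ minimize $\mathrm{BIC}_s$ over all $s\subset F$.

We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The following assumptions are in force throughout.

(a) The $\varepsilon_t$ are identically distributed with mean 0 and variance $\sigma^2<\infty$, and $\varepsilon_t$ is independent of $\{Y_{t'}:t'<t\}$. Their density $\phi$ is positive and twice continuously differentiable, and $\phi,\phi',\phi''$ are bounded.

(b) The strong mixing coefficients of $\{Y_t\}$ satisfy $\alpha(h)\lesssim h^{-2}$.

(c) Each $f_i$ is measurable, is bounded on $I$ and is not almost everywhere constant on $I$.

(d) $J\asymp n^\gamma$ with $1/5\leqslant\gamma<1/2$.

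If the $f_i$ are bounded on $\mathbb R$, Doeblin's condition holds, so a stationary solution exists and satisfies (b). Put
$$\beta^*=\frac{1-\gamma}{2\gamma}\leqslant2,\qquad \tau_n=\Big(\frac{J\log n}{n}\Big)^{1/2},$$
so that $J^{-\beta^*}\asymp(J/n)^{1/2}=o(\tau_n)$.

Let $\pi$ be the density of $X_t$ given $X_t\in\mathcal C$, with marginal densities $\pi_j$. The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Conditional expectations and covariances given a co-ordinate $x_j$ refer to $\pi$. We write $P_s$ for the orthogonal projection onto $\mathbb G_s$, $P_j$ for $P_{\{j\}}$, and $\|\cdot\|_2$ for the Lebesgue $L^2$-norm on $I$.

## 3. Consistency under oversmoothing

We use a notion of smoothness that allows jumps.

**Definition 1.** A bounded function $f$ on $I$ has *smoothness* $\beta\in[0,2]$ if, for each $0<h\leqslant1$, there is an $f^h\in C^2(I)$ such that, uniformly in $h$,
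$$\|f^h\|_\infty\lesssim1,\qquad\|f-f^h\|_2\lesssim h^\beta,\qquad\|(f^h)''\|_2\lesssim h^{\beta-2}.$$

Every bounded measurable function has smoothness 0. By mollification, a piecewise $C^2$ function has smoothness $1/2$, or $3/2$ if it is continuous, and a Hölder-$\beta$ function has smoothness $\beta$. Here Hölder-1 means Lipschitz, and for $1<\beta\leqslant2$ we mean that $f'$ is Hölder-$(\beta-1)$.

**Theorem 1.** Suppose that $f_i$ has smoothness $\beta_i$ for $i\in s_0$, and that
$$\beta_a+\beta_b\geqslant\beta^*\qquad\text{for all distinct }a,b\in s_0.\tag{1}$$
Then $P(\hat s=s_0)\to1$.

For Hölder components, the assumption of no oversmoothing amounts to asking for $\beta_i\geqslant\beta^*$ for each $i$. With $\gamma=1/5$ we have $\beta^*=2$, and theorem 1 shows that Lipschitz components suffice. It also allows one component to be an arbitrary bounded measurable function if the others are $C^2$. With a single true lag, condition (1) is empty.

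## 4. The lags that are selected when consistency fails

Suppose now that $\#(s_0)\geqslant2$ and that $f_i$ is Hölder-$\beta_i$ on $I$, with $0<\beta_i\leqslant2$. Put
$$\theta=\min_{a\neq b}(\beta_a+\beta_b),\qquad\eta=\min(1,\min_i\beta_i),\qquad\beta^\circ=\min(\beta^*,\theta+\eta).$$
Let $\Pi$ be the Lebesgue $L^2$-projection onto $\mathbb G$, and let $R_i=f_i-\Pi f_i$. With $\Lambda_j(x)=E\{-(\phi'/\phi)(\varepsilon_{t-j})\mid X_t=x\}$, define
$$M_n(x)=\sum_{a,b\in s_0,\ a<b}R_a(x_b)\,R_b(x_b)\,\{\Lambda_{b-a}(x)-E(\Lambda_{b-a}\mid x_b)\}.$$
For Gaussian innovations and $j+p\leqslant d$ we have $\Lambda_j(X_t)=\varepsilon_{t-j}/\sigma^2$. Thus $M_n$ is a moving average term with state-dependent coefficients. The next result says that, in comparisons between supersets of $s_0$, the regression function can be replaced by $M_n$.

**Theorem 2.** Under the Hölder conditions above, for $s_0\subset s\subset F$,
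$$\|(P_F-P_s)(\mu-M_n)\|\lesssim J^{-\beta^\circ}.\tag{2}$$
Let $D_n=\|(P_F-P_{s_0})M_n\|$. If $\beta^\circ=\beta^*$ and $D_n/\tau_n\to0$, then $P(\hat s=s_0)\to1$. If $D_n/(\tau_n+J^{-\beta^\circ})\to\infty$, then $P(\hat s\supsetneq s_0)\to1$.

When the roughness is spread evenly over $I$, the coefficients of $M_n$ behave like constants and the limit of $\hat s$ can be found. The standard example is the Weierstrass function
$$W_\beta(y)=\sum_{k\geqslant0}2^{-k\beta}\cos(2\pi2^ky),$$
which is Hölder-$\beta$ for $\beta\in(0,2)\setminus\{1\}$.

**Theorem 3.** Let the innovations be Gaussian and let $d\geqslant2p-\min s_0$. Suppose that, on $I$, each component has one of the two forms

(i) $f_i=u_i+w_iW_{\beta_i}$, with $u_i\in C^2(I)$, $w_i>0$ and $\beta_i\in(0,2)\setminus\{1\}$, or

(ii) $f_i\in C^2(I)$, in which case $\beta_i=2$.

Suppose that $\theta<\beta^*$ and that the functions $1$, $y$ and $f_i(y)$, $i\in s_0$, are linearly independent on $I$. Put
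$$D=\{b-a:\ a,b\in s_0,\ a<b,\ \beta_a+\beta_b<\beta^\circ\},\qquad s^*=s_0\cup D\cup(D+s_0).$$
As $n\to\infty$ through values for which $J_n$ is a power of 2, $P(\hat s\supset s^*)\to1$. If also $\theta+\eta\geqslant\beta^*$, then $P(\hat s=s^*)\to1$ along the same values.

The set $D$ is non-empty, so the order $p$ is overestimated, however small the amplitudes $w_i$ are. For example, take $\gamma=1/5$ and two components with a common exponent $2/3\leqslant\beta<1$. The limit is $\{1,2,3\}$ for $s_0=\{1,2\}$ and $\{1,2,3,5\}$ for $s_0=\{1,3\}$. For $s_0=\{6,10\}$, a lag set from the simulations of Huang and Yang (2004), it is $\{4,6,10,14\}$.

A variant of the construction works for any sequence of knot numbers.

**Corollary 1.** Fix $s_0$ with $\#(s_0)\geqslant2$, $d\geqslant2p-\min s_0$, a sequence $J_n$ satisfying (d) and exponents $\beta_i\in[0,2]$ that violate condition (1). There is a model with Gaussian innovations that satisfies (a)–(c), in which each $f_i$ has smoothness $\beta_i$, and for which
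$$\limsup_{n\to\infty}P(\max\hat s>p)=1 .$$

Condition (1) is therefore necessary and sufficient for consistency over the whole smoothness class, for every such lag set and knot sequence.

## 5. Threshold models

Rough components arise in practice as thresholds. Call $f$ piecewise $C^2$ if $I$ splits into finitely many intervals on each of which $f$ extends to a $C^2$ function on the closure. Write $[f]_y=f(y+)-f(y-)$ for $0<y<1$.

**Theorem 4.** Let all the components be piecewise $C^2$.

(i) If $\gamma\geqslant1/3$, or if no two components jump at the same point, then $P(\hat s=s_0)\to1$.

(ii) Let $\gamma<1/3$ and let $\phi$ be real analytic. Suppose that there is a $j$ with $1\leqslant j<\min s_0$ and $j+p\leqslant d$ for which the products
$$[f_i]_y\,[f_{i+j}]_y,\qquad i,\,i+j\in s_0,\quad 0<y<1,$$
are not all 0 and the non-zero ones have the same sign. Then $P(\hat s\supsetneq s_0)\to1$.

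Consider two lags $a<b<2a$ with one jump in each component, an analytic innovation density and $d\geqslant2b-a$. The BIC is then consistent if and only if the thresholds differ or $\gamma\geqslant1/3$. In particular, with $n^{1/5}$ knots it overfits whenever the two components switch at the same level, whatever the sizes of the jumps.

## 6. Discussion

The results are asymptotic, and we have made no numerical study. They concern exact minimization of the BIC with fixed knots that are common to all lags, rather than a stepwise search or knots that depend on the data. They do not say that other rules must fail. Unlike the theorem of Huang and Yang (2004), they exclude exogenous covariates and conditional heteroscedasticity. We have not determined the limit of $\hat s$ in theorem 3 when $\theta+\eta<\beta^*$. Nor have we settled the case of a common threshold for pairs such as $\{1,2\}$, where $b\geqslant2a$.

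## Appendix A: Proofs

### A.1. Facts about splines

We use the following standard facts (de Boor, 1978; DeVore and Lorentz, 1993). The B-splines $B_l$ of $\mathbb G$ are non-negative, sum to 1 and have supports of length $O(1/J)$. They satisfy
$$\Big\|\sum_l c_lB_l\Big\|_2^2\asymp J^{-1}\sum_l c_l^2,\qquad\Big\|\sum_l c_lB_l\Big\|_\infty\asymp\max_l|c_l|.$$
For $f\in C^2(I)$, the $L^2$-distance from $f$ to $\mathbb G$ is $O(J^{-2}\|f''\|_2)$. Schoenberg's operator $Vf=\sum_lf(\xi_l)B_l$, where $\xi_l$ is the Greville point of $B_l$, reproduces linear functions. Hence $\|f-Vf\|_\infty\lesssim J^{-\beta}$ for Hölder-$\beta$ functions, $\beta\leqslant2$.

Let $w$ be a weight that is bounded away from 0 and $\infty$. The Gram matrix of the $\sqrt J B_l$ in $L^2(w)$ is banded with a bounded condition number. The inverse of such a matrix, finite or bi-infinite, decays exponentially away from the diagonal (Demko *et al.*, 1984). So the $L^2(w)$-projection onto $\mathbb G$ has a kernel that is bounded by
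$$CJ\exp(-cJ|y-y'|),\tag{3}$$
and it is bounded in the supremum norm uniformly in $J$. The same is true of the $L^2$-projection $\Pi^\circ$ onto splines on $\mathbb R$ with knots $J^{-1}\mathbb Z$.

Write $\|A\|_{(\eta)}$ for the Hölder-$\eta$ norm, $0<\eta\leqslant1$. Suppose that $\rho$ is bounded and that $\int\rho B_lw=0$ for all but a bounded number of $l$. Then, for $z\in\mathbb G$,
$$\Big|\int_I\rho\,z\,A\,w\Big|\lesssim J^{-\eta}\|\rho\|_\infty\|z\|_\infty\|A\|_{(\eta)}.\tag{4}$$
To see this, expand $z$ in B-splines and replace $A$ by $A-A(\xi_l)$ in the $l$th term. Each exceptional term contributes $O(1/J)$ times the product of the norms.

### A.2. The design density

For $b\in s_0$, let $\mathbf f_b=(f_a:a\in s_0,\ a<b)$.

**Lemma 1.**

(i) The density $\pi$ is bounded away from 0 and $\infty$. Any $k$ distinct $Y_t$ have a joint density that is bounded by $\|\phi\|_\infty^k$.

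(ii) Let $b\in s_0$ and let $u\in L^2(\pi)$ not depend on $x_b$. Then
$$E(u\mid x_b=y)=\Gamma_u\{y,\mathbf f_b(y)\},$$
where $\Gamma_u(y,v)$ and its derivatives up to order 2 are continuous and are $O(\|u\|)$ for $y\in I$ and $v$ in any fixed bounded set. Moreover,
$$\frac{\partial\Gamma_u}{\partial v_a}\{y,\mathbf f_b(y)\}=\mathrm{cov}(u,\Lambda_{b-a}\mid x_b=y).$$
The density $\pi_b(y)$ is also a $C^2$ function of $\{y,\mathbf f_b(y)\}$, and the $\Lambda_j$ are bounded on $\mathcal C$.

*Proof.* The bound on the joint densities follows by successive conditioning. Put $z_l=x_l$ for $l\leqslant d$ and $z_l=Y_{t-l}$ for $l>d$. Then
$$\pi(x)\propto E\prod_{k=1}^d\phi\Big\{x_k-\mu_0-\sum_{i\in s_0}f_i(z_{k+i})\Big\}.\tag{5}$$
With positive probability, the finitely many random terms $f_i(Y_{t-l})$ are below a fixed constant in absolute value. Since $\phi$ is positive and continuous, part (i) follows.

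The variable $x_b$ enters expression (5) explicitly in factor $b$, and through $f_a(x_b)$ in factor $b-a$ for each $a\in s_0$ with $a<b$. It enters nowhere else. Replace each such $f_a(x_b)$ by $v_a$, and call the resulting function $\Phi(x,v)$. By assumption (a), $\Phi$ has bounded continuous derivatives up to order 2 in $(x_b,v)$. As in part (i), it is bounded below when $v$ is bounded. Take
$$\Gamma_u=\int u\,\Phi\,dx_{-b}\Big/\int\Phi\,dx_{-b}.$$
At $v=\mathbf f_b(x_b)$ we have $\Phi=\pi$ and $\partial\Phi/\partial v_a=\pi\Lambda_{b-a}$. The quotient rule gives the covariance formula. Finally, $\pi\Lambda_j$ is expression (5) with $\phi$ replaced by $-\phi'$ in factor $j$, so it is bounded. ∎

Part (i) and orthogonality under Lebesgue measure give, for additive functions with $\int_Ig_j=0$,
$$\Big\|g_0+\sum_jg_j(x_j)\Big\|^2\asymp g_0^2+\sum_j\|g_j\|_2^2.\tag{6}$$

### A.3. Reduction to population projections

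Put $\Delta_s=\|P_F\mu-P_s\mu\|$. The first two steps of the next proof are versions of lemmas 3 and 4 of Huang and Yang (2004), which we prove under our assumptions.

**Lemma 2.** The following statements hold along any subsequence of sample sizes.

(i) If $\Delta_s/\tau_n\to\infty$, then $P(\hat s=s)\to0$.

(ii) If $\Delta_{F\setminus\{l\}}/\tau_n\to\infty$, then $P(l\in\hat s)\to1$. This condition holds for every $l\in s_0$.

(iii) If $\Delta_s/\tau_n\to0$, then $P(\hat s\supsetneq s)\to0$.

*Proof.* Let $\kappa=P(X_t\in\mathcal C)$ and $\mathbf 1_t=\mathbf 1(X_t\in\mathcal C)$. Define $\langle u,v\rangle_n=(n\kappa)^{-1}\sum_tu_tv_t\mathbf 1_t$, with norm $\|\cdot\|_n$, and put $b_l=\sqrt JB_l$. By expression (6), each $g\in\mathbb G_F$ is a combination of the $b_l(x_j)$ whose coefficient vector has Euclidean norm $O(\|g\|)$. We bound covariances in two ways: by the density bound of lemma 1, and by the inequality $|\mathrm{cov}(Z_0,Z_h)|\leqslant4\|Z_0\|_\infty^2\alpha(h-d)$, $h>d$, for bounded functions $Z_t$ of $X_t$.

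*Step 1.* Let $Z_t=b_l(Y_{t-j})\,b_{l'}(Y_{t-j'})\mathbf 1_t$. If $j\neq j'$, then $E(Z_t^2)\lesssim1$, and the covariance at lag $h>d$ is $O[\min\{J^{-2},J^2(h-d)^{-2}\}]$. The sample mean of $Z_t$ thus has variance $O(1/n)$. There are $O(J^2)$ such terms.

If $j=j'$, then $E(Z_t^2)\lesssim J$. The covariance at each lag $h\geqslant1$ is $O(1)$, and for $h>d$ it is also $O\{J^2(h-d)^{-2}\}$. The sample mean has variance $O(J/n)$, and only $O(J)$ such terms are non-zero. Summing the variances gives
$$\sup_{0\neq g\in\mathbb G_F}\big|\|g\|_n^2/\|g\|^2-1\big|=O_P(J/\sqrt n)=o_P(1).\tag{7}$$

*Step 2.* For non-empty $s$, write $P_s\mu=\sum_{j\in s}g_j(x_j)$ with $\|g_j\|\lesssim1$. Then
$$g_j=P_jE\Big(\mu-\sum_{k\neq j}g_k\,\Big|\,x_j\Big).$$
The conditional expectation is bounded by lemma 1, so $g_j$ is bounded by expression (3). Hence $e_s=\mu-P_s\mu$ is bounded uniformly in $n$. This is also true for empty $s$.

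For $j\in s$, the variables $e_s(X_t)b_l(Y_{t-j})\mathbf 1_t$ have mean 0 and variance $O(1)$. Their covariances are $O(1/J)$ at every lag $h\geqslant1$ and $O\{J(h-d)^{-2}\}$ for $h>d$. The variables $\varepsilon_tb_l(Y_{t-j})\mathbf 1_t$ are martingale differences with variance $O(1)$. Both sample means therefore have second moment $O(1/n)$. Since $\langle\hat\mu_s-P_s\mu,g\rangle_n=\langle\varepsilon+e_s,g\rangle_n$ for $g\in\mathbb G_s$, equation (7) gives
$$\|\hat\mu_s-P_s\mu\|=O_P\{(J/n)^{1/2}\}.$$

*Step 3.* Pythagoras's theorem and the first two steps give
$$\mathrm{MSE}_s-\mathrm{MSE}_F=\kappa\|\hat\mu_F-\hat\mu_s\|_n^2=\kappa\{1+o_P(1)\}\big[\Delta_s+O_P\{(J/n)^{1/2}\}\big]^2.$$
Splines are dense in $L^2$, so $\|e_F\|\to0$. By the ergodic theorem, $\mathrm{MSE}_F\to\kappa\sigma^2$ in probability. The difference in penalty between two strictly nested sets is of exact order $\tau_n^2$.

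In case (i) it follows that $\mathrm{BIC}_s>\mathrm{BIC}_F$ with probability tending to 1. In case (iii), every $s'\supsetneq s$ satisfies
$$\log(\mathrm{MSE}_s/\mathrm{MSE}_{s'})\leqslant\log(\mathrm{MSE}_s/\mathrm{MSE}_F)=o_P(\tau_n^2),$$
so $\mathrm{BIC}_{s'}>\mathrm{BIC}_s$ with probability tending to 1. The first claim in (ii) follows from (i), because $\Delta_s\geqslant\Delta_{F\setminus\{l\}}$ when $l\notin s$. For $l\in s_0$, expression (6) gives
$$\Delta_{F\setminus\{l\}}\geqslant c\,\Big\|f_l-\int_If_l\Big\|_2-\|e_F\|,$$
which is bounded away from 0 for large $n$ by assumption (c). ∎

### A.4. Proof of theorem 1

Put $r_b=f_b-P_bf_b$, regarded as a function of $x_b$, and $r=\sum_{b\in s_0}r_b$. Then $\mu-r\in\mathbb G_{s_0}$, so
$$(P_F-P_s)\mu=(P_F-P_s)r\qquad\text{for }s\supset s_0.\tag{8}$$

**Lemma 3.** If $f_i$ has smoothness $\beta_i$ for $i\in s_0$, and $u$ does not depend on $x_b$, then
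$$|\langle r_b,u\rangle|\lesssim\|u\|\,J^{-\beta_b}\Big(J^{-2}+\sum_{a\in s_0,\ a<b}J^{-\beta_a}\Big).$$

*Proof.* Let $\|u\|=1$ and $h=1/J$. Put $K(y)=\Gamma_u\{y,\mathbf f_b(y)\}$, and define $K^h$ in the same way with $f_a^h$ in place of $f_a$. By lemma 1, $\|K-K^h\|_2\lesssim\sum_{a<b}h^{\beta_a}$ and
$$|(K^h)''|\lesssim1+\sum_{a<b}\{|(f_a^h)'|^2+|(f_a^h)''|\}.$$
The Gagliardo–Nirenberg inequality on $I$ states that $\|(f')^2\|_2\lesssim\|f\|_\infty(\|f''\|_2+\|f\|_\infty)$. It gives $\|(K^h)''\|_2\lesssim1+\sum_{a<b}h^{\beta_a-2}$. Hence
$$\|K-P_bK\|\lesssim J^{-2}+\sum_{a<b}J^{-\beta_a}.$$
Similarly $\|r_b\|\lesssim J^{-\beta_b}$. Since $\langle r_b,u\rangle=\langle r_b,K\rangle=\langle r_b,K-P_bK\rangle$, the Cauchy–Schwarz inequality completes the proof. ∎

Let $g\in\mathbb G_F$ have norm 1. Its component $g_b$ is orthogonal to $r_b$, and $u=g-g_b$ has bounded norm by expression (6). Lemma 3 therefore gives
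$$\Delta_{s_0}\leqslant\|P_Fr\|\lesssim J^{-2}+\sum_{a<b}J^{-\beta_a-\beta_b}.\tag{9}$$
Under condition (1) this is $O(J^{-\beta^*})=o(\tau_n)$. Parts (ii) and (iii) of lemma 2 prove the theorem. ∎

### A.5. Proof of theorem 2

Take $g$, $u=g-g_b$ and $K$ as in Appendix A.4, and put
$$A_a(y)=\mathrm{cov}(u,\Lambda_{b-a}\mid x_b=y)=\mathrm{cov}(g,\Lambda_{b-a}\mid x_b=y).$$
By lemma 1, $A_a$ and $A_a\pi_b$ have bounded Hölder-$\eta$ norms. By Appendix A.1, the functions $r_i$, $R_i$ and $f_i-Vf_i$ are all $O(J^{-\beta_i})$ in the supremum norm.

For $|\xi-y|\lesssim1/J$, a Taylor expansion of $\Gamma_u$ gives
$$K(\xi)-K(y)=\frac{\partial\Gamma_u}{\partial y}\,(\xi-y)+\sum_{a<b}A_a(y)\{f_a(\xi)-f_a(y)\}+O(\zeta),$$
where the derivative is taken at $\{y,\mathbf f_b(y)\}$ and $\zeta=J^{-2}+\sum_{a<b}J^{-2\min(\beta_a,1)}$. Set $\xi=\xi_l$, multiply by $B_l(y)$ and sum over $l$. The first term vanishes because $V$ reproduces linear functions. Thus
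$$K-VK=\sum_{a<b}A_a\,(f_a-Vf_a)+O(\zeta).$$
Since $J^{-\beta_b}\zeta\lesssim J^{-2}+J^{-\theta-\eta}\lesssim J^{-\beta^\circ}$,
$$\langle r_b,g\rangle=\langle r_b,K-VK\rangle=\sum_{a<b}\int r_b\,(f_a-Vf_a)\,A_a\pi_b+O(J^{-\beta^\circ}).$$

We now apply inequality (4) twice. First, $r_b$ is orthogonal to $\mathbb G$ with weight $\pi_b$, and $f_a-Vf_a$ differs from $R_a$ by a spline. So $f_a-Vf_a$ may be replaced by $R_a$. Second, $R_a$ is orthogonal to $\mathbb G$ with weight 1, and $r_b$ differs from $R_b$ by a spline. So $r_b$ may be replaced by $R_b$. Each replacement costs $O(J^{-\beta_a-\beta_b-\eta})$. Summing over $b$,
$$\langle r,g\rangle=\sum_{a<b}\int R_aR_b\,A_a\pi_b+O(J^{-\beta^\circ})=\langle M_n,g\rangle+O(J^{-\beta^\circ}),\tag{10}$$
uniformly in $g$. Together with equation (8) this proves inequality (2). In particular, $\Delta_{s_0}=D_n+O(J^{-\beta^\circ})$, and the other assertions follow from lemma 2. ∎

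### A.6. Proofs of theorem 3 and corollary 1

Call a pair $a<b$ in $s_0$ *active* if $\beta_a+\beta_b<\beta^\circ$. Both components of an active pair are of form (i). We first show that, for each active pair, there is a positive constant $c_{ab}\asymp J^{-\beta_a-\beta_b}$ such that
$$\Big|\int_I(R_aR_b-c_{ab})A\Big|\lesssim J^{-\beta^\circ}\|A\|_{(\eta)}.\tag{11}$$

*Step 1: averaging the product.* Let $R_i^\circ=w_i(W_{\beta_i}-\Pi^\circ W_{\beta_i})$, which is uniformly $O(J^{-\beta_i})$. The smooth part $u_i$ contributes $O(J^{-2})$ to $R_i$, and may be dropped. After that, $R_i-R_i^\circ$ belongs to $\mathbb G$ on $I$. Also $R_i^\circ$ is orthogonal to every $B_l$ except the at most $2q$ boundary B-splines. Two applications of inequality (4) therefore reduce claim (11) to the same claim for $R_a^\circ R_b^\circ$.

Let $J=2^L$, let $C_k(y)=\cos(2\pi2^ky)$ and put $E_k=C_k-\Pi^\circ C_k$. Then $R_i^\circ=w_i\sum_k2^{-k\beta_i}E_k$ and $\|E_k\|_\infty\lesssim\min(1,4^{k-L})$. The operator $\Pi^\circ$ commutes with shifts by $1/J$, so $E_k$ has period $2^{-\min(k,L)}$. A function with period $1/J$ and mean 0 is orthogonal to each cardinal B-spline, because the shifts of that B-spline sum to 1. Hence $E_k=C_k$ for $k\geqslant L$.

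The $E_k$ are orthogonal on $I$. This is clear if $L\leqslant k<l$. If $k<l$ and $k<L$, the shift by $2^{-k-1}$ changes the sign of $E_k$ and fixes $E_l$. It follows that
$$c_{ab}:=\int_IR_a^\circ R_b^\circ=w_aw_b\sum_k2^{-k(\beta_a+\beta_b)}\|E_k\|_2^2\asymp J^{-\beta_a-\beta_b}.$$
The product $E_kE_l$ has period $2^{-\min(k,l,L)}$. Comparing $A$ with a constant on each period bounds $|\int(R_a^\circ R_b^\circ-c_{ab})A|$ by a multiple of
$$\|A\|_{(\eta)}\sum_{k,l}2^{-k\beta_a-l\beta_b}\|E_k\|_\infty\|E_l\|_\infty\big\{2^{-\eta\min(k,L)}+2^{-\eta\min(l,L)}\big\}.$$
Both $\beta_a+\eta$ and $\beta_b+\eta$ are at most $\beta_a+\beta_b<2$. The geometric sums are therefore of the order of their terms at $k=l=L$, which is $J^{-\beta_a-\beta_b-\eta}$. This proves claim (11).

*Step 2: identifying the lags.* Put
$$M^\circ=\sum_{(a,b)\text{ active}}c_{ab}\{\Lambda_{b-a}-E(\Lambda_{b-a}\mid x_b)\}.$$
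Pairs that are not active have $\|R_aR_b\|_\infty\lesssim J^{-\beta^\circ}$. Hence equations (8), (10) and (11) give
$$\Delta_s=\|(P_F-P_s)M^\circ\|+O(J^{-\beta^\circ}),\qquad s\supset s_0.\tag{12}$$
For $j\in D$ we have $j+p\leqslant d$, and so
$$\Lambda_j(x)=\sigma^{-2}\Big\{x_j-\mu_0-\sum_{i\in s_0}f_i(x_{j+i})\Big\}.$$
Thus $M^\circ$ is an *additive* function of the variables in $s^*$. By lemma 1 its components have Hölder-$\eta$ norms $O(J^{-\theta})$. Consequently
$$\|M^\circ-P_{s^*}M^\circ\|\lesssim J^{-\theta-\eta}\leqslant J^{-\beta^\circ},\tag{13}$$
and $\Delta_{s^*}\lesssim J^{-\beta^\circ}$ by equation (12).

Let $c_j$ be the sum of the $c_{ab}$ over active pairs with $b-a=j$. For $l\in s^*\setminus s_0$, the component of $M^\circ$ in $x_l$ is, up to an additive constant,
$$\sigma^{-2}\Big\{\mathbf 1(l\in D)\,c_l\,y-\sum_{j\in D:\ l-j\in s_0}c_jf_{l-j}(y)\Big\}.$$
At least one term is present. By linear independence, the distance of this function from the constants is at least $cJ^{-\beta'}$ for some $\beta'<\beta^\circ$. By expression (6), the same lower bound holds for the distance from $M^\circ$ to $\mathbb G_{F\setminus\{l\}}$. Expressions (12) and (13) then give $\Delta_{F\setminus\{l\}}\geqslant c'J^{-\beta'}$ for large $n$.

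Since $\beta'<\beta^*$, lemma 2(ii) gives $P(\hat s\supset s^*)\to1$. If $\theta+\eta\geqslant\beta^*$, then $\beta^\circ=\beta^*$ and $\Delta_{s^*}=o(\tau_n)$. Lemma 2(iii) completes the proof of theorem 3. ∎

For corollary 1, take a pair $a<b$ that violates condition (1). Increase $\beta_a$ and $\beta_b$ slightly, so that both lie in $(0,2)\setminus\{1\}$ and their sum is still below $\beta^*$. Choose sample sizes $n_k$ such that $m_k=J_{n_k}$ satisfies $m_1\geqslant2$ and $m_{k+1}\geqslant m_k^{k+1}$. For lags $a$ and $b$ use form (i), with $W_\beta$ replaced by the Hölder-$\beta$ lacunary series
$$\sum_km_k^{-\beta}\cos(2\pi m_ky).$$
Use form (ii) for the other lags. Choose the $C^2$ parts successively so that linear independence holds, and extend all components boundedly to $\mathbb R$.

At $J=m_k$, the earlier terms of the series contribute $O(J^{-2}m_{k-1}^2)=O(J^{-2+2/k})$ to $R_i^\circ$. The later terms contribute $O(J^{-(k+1)\beta_i})$. Hence, for large $k$,
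$$R_a^\circ R_b^\circ=w_aw_bJ^{-\beta_a-\beta_b}\cos^2(2\pi Jy)+O(J^{-2}).$$
So claim (11) holds along $n_k$, with $c_{ab}=w_aw_bJ^{-\beta_a-\beta_b}/2$. Step 2 applies unchanged and gives $P(p+b-a\in\hat s)\to1$ along $n_k$. ∎

### A.7. Proof of theorem 4

Let $H_y$ be the indicator function of $(y,1]$, and put $\omega_b(y)=\|H_y-P_bH_y\|^2$, with $H_y$ regarded as a function of $x_b$.

**Lemma 4.** For fixed $0<y<1$, $\omega_b(y)\asymp1/J$. If $f$ and $K$ are piecewise $C^2$ functions of $x_b$, then
$$\langle f-P_bf,K\rangle=\sum_y[f]_y[K]_y\,\omega_b(y)+O(J^{-2}).$$
The remainder is uniform over functions with a fixed set of break points and bounded piecewise $C^2$ norms.

*Proof.* The function $H_y-VH_y$ is bounded and is supported within $O(1/J)$ of $y$. So $\omega_b(y)\lesssim1/J$. For the reverse bound, rescale the knot interval containing $y$ and its two neighbours to unit lengths. The $L^2$-distance from a unit step to the splines on this window is positive, since the splines are continuous. It depends continuously on the position of the step in the closed middle interval, so it is bounded below.

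The left-hand side equals $\langle f-P_bf,K-P_bK\rangle$. Write each of $f$ and $K$ as a combination of steps plus a continuous piecewise $C^2$ function. Such a continuous function is within $O(J^{-3/2})$ of $\mathbb G$ in $L^2$, so all terms that involve one are $O(J^{-2})$. For two steps at $y\neq y'$ and large $J$, the inner product equals
$$-\langle P_b(H_y-VH_y),\,H_{y'}-VH_{y'}\rangle,$$
which is exponentially small by expression (3). ∎

*Part (i).* If $\gamma\geqslant1/3$, then $\beta^*\leqslant1$ and theorem 1 applies with all $\beta_i=1/2$. Suppose instead that no jump point is shared. The function $K$ of Appendix A.4 is piecewise $C^2$, uniformly in $g$, and it jumps only where some $f_a$ with $a<b$ does. Lemma 4 gives $\langle r_b,g\rangle=O(J^{-2})$. Thus $\Delta_{s_0}\lesssim J^{-2}=o(\tau_n)$, and lemma 2 applies.

*Part (ii).* Let $e=\mu-P_{s_0}\mu=r-P_{s_0}r$ and $\Delta=\Delta_{s_0}=\|P_Fe\|$. By inequality (9), $\|P_{s_0}r\|\lesssim1/J$. Since $\tau_n=o(1/J)$ for $\gamma<1/3$, it suffices by lemma 2 to prove that $\Delta\geqslant c/J$ for large $n$. We evaluate $\langle e,m\rangle$ in two ways, where
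$$m(x)=\mu_0+\sum_{i\in s_0}f_i(x_{j+i}).$$

First, $m$ is the sum of an element of $\mathbb G_F$ of bounded norm and the functions $\rho_i=f_i-P_{j+i}f_i$ of $x_{j+i}$, whose norms are $O(J^{-1/2})$. The element of $\mathbb G_F$ contributes $O(\Delta)$. The terms $\langle P_{s_0}r,\rho_i\rangle$ are $O(J^{-3/2})$. By lemma 3, so are the terms $\langle r_b,\rho_i\rangle$ with $b\neq j+i$. Applying lemma 4 to the remaining terms,
$$\langle e,m\rangle=\sum_{i:\ i,\,i+j\in s_0}\ \sum_y[f_i]_y[f_{i+j}]_y\,\omega_{i+j}(y)+O(\Delta+J^{-3/2}).\tag{14}$$
By the sign condition, the double sum is at least $c_1/J$ in absolute value for some $c_1>0$.

Second, because $j<\min s_0$ and $j+p\leqslant d$, the variable $x_j$ enters expression (5) only through the factor $\phi\{x_j-m(x)\}$. For $g\in C^2(I)$ we thus have $E\{g(x_j)\mid x_{-j}\}=Tg(m)$, where
$$Tg(v)=\frac1{Z(v)}\int_Ig(y)\,\phi(y-v)\,dy,\qquad Z(v)=\int_I\phi(y-v)\,dy .$$
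Let $U$ be a compact interval containing the range of $m$. We claim that the functions $Tg$ are dense in $C(U)$. Suppose that a finite signed measure $\nu$ on $U$ annihilates them all. Then the convolution $\phi*(\nu/Z)$ vanishes on $I$, and hence on $\mathbb R$ by analyticity. The Fourier transform of $\nu/Z$ therefore vanishes near 0. It is entire, so $\nu=0$. The claim follows from the Hahn–Banach theorem.

Given $\delta>0$, choose $g$ so that $\psi(v)=Tg(v)-v$ satisfies $|\psi|\leqslant\delta$ on $U$. As $e$ does not depend on $x_j$,
$$\langle e,m\rangle=\langle e,g(x_j)\rangle-\langle e,\psi(m)\rangle .$$
Below, $C$ denotes a constant that does not depend on $\delta$, and $C_\delta$ one that may. Approximating $g$ by a spline gives $|\langle e,g(x_j)\rangle|\leqslant C_\delta(\Delta+J^{-2})$. Also $|\langle P_{s_0}r,\psi(m)\rangle|\leqslant C\delta/J$.

For $b\in s_0$, put $K_b(y)=E\{\psi(m)\mid x_b=y\}$. The proof of lemma 1 shows that $K_b$ is a $C^2$ function of $\{y,\mathbf f_b(y)\}$; if $b-j\in s_0$, we replace $f_{b-j}(x_b)$ by $v_{b-j}$ in $m$ as well. So $K_b$ is piecewise $C^2$, and its jumps are at most $2\delta$ in size. Lemma 4 gives
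$$|\langle r_b,\psi(m)\rangle|\leqslant C\delta/J+C_\delta J^{-2}.$$

Combining these bounds with equation (14),
$$c_1/J\leqslant C_\delta\Delta+C\delta/J+C_\delta J^{-3/2}.$$
Fix $\delta<c_1/(2C)$. Then $\Delta\geqslant c/J$ for large $n$, as required. ∎

## References

de Boor, C. (1978) *A Practical Guide to Splines*. New York: Springer.

Chen, R. and Tsay, R. S. (1993) Nonlinear additive ARX models. *J. Am. Statist. Ass.*, **88**, 955–967.

Demko, S., Moss, W. F. and Smith, P. W. (1984) Decay rates for inverses of band matrices. *Math. Comput.*, **43**, 491–499.

DeVore, R. A. and Lorentz, G. G. (1993) *Constructive Approximation*. Berlin: Springer.

Donald, S. G. and Newey, W. K. (1994) Series estimation of semilinear models. *J. Multiv. Anal.*, **50**, 30–40.

Granger, C. W. J. and Morris, M. J. (1976) Time series modelling and interpretation. *J. R. Statist. Soc.* A, **139**, 246–257.

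Huang, J., Horowitz, J. L. and Wei, F. (2010) Variable selection in nonparametric additive models. *Ann. Statist.*, **38**, 2282–2313.

Huang, J. Z. and Yang, L. (2004) Identification of non-linear additive autoregressive models. *J. R. Statist. Soc.* B, **66**, 463–477.

Lian, H. (2011) Semiparametric Bayesian information criterion for model selection in ultra-high dimensional additive models. *Preprint* arXiv:1107.4861.

Wahl, M. (2014a) Variable selection in high-dimensional additive models based on norms of projections. *Preprint* arXiv:1406.0052.

Wahl, M. (2014b) A theory of nonparametric regression in the presence of complex nuisance components. *Preprint* arXiv:1403.1088.

Xue, L. (2009) Consistent variable selection in additive models. *Statist. Sin.*, **19**, 1281–1296.

Xue, L. and Yang, L. (2006) Additive coefficient modeling via polynomial spline. *Statist. Sin.*, **16**, 1423–1446.
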